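# Finite Matrix Criteria for the Pseudo-$P$-Convexity of a Quadratic Function of Several Vector Variables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

First, Hackman, and Passy gave a pointwise criterion for the pseudo-$P$-convexity of a quadratic form in two vector variables whose matrix and diagonal blocks are nonsingular. We give a criterion, in terms of a matrix of order at most $p$, for every quadratic function of $p$ vector variables on an open product of convex sets. On the positive orthant of $\mathbf R^N$ we reduce it to a finite test, which takes time $N^{O(p)}L^{O(1)}$ for rational data of length $L$. When $p$ is unrestricted the problem is co-NP-hard, even for forms with one negative eigenvalue. Under the exponential time hypothesis, the exponent must grow linearly with $p$.

## 1. INTRODUCTION

Let $\mathbf R^N=\mathbf R^{n_1}\times\cdots\times\mathbf R^{n_p}$, and write its vectors in blocks, $u=(u_1,\dots,u_p)$. By a *product set* we mean a set $\mathcal C=\mathcal C_1\times\cdots\times\mathcal C_p$ with nonempty convex factors. A differentiable function $f$ is *pseudo-$P$-convex* on $\mathcal C$ if, for all $u,v\in\mathcal C$,

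$$
(v_i-u_i)^T\nabla_i f(u)\ge 0\quad(i=1,\dots,p)\qquad\text{implies}\qquad f(v)\ge f(u). \tag{1.1}
$$

The notion is due to Hackman and Passy [10]. For $p=1$ it is pseudoconvexity. For larger $p$ it is weaker, but it still makes every stationary point of $f$ on $\mathcal C$ a global minimizer, because stationarity on a product set holds block by block.

We study (1.1) for the quadratic function

$$
f(u)=\tfrac12u^TQu+c^Tu,\qquad Q=Q^T. \tag{1.2}
$$

The closest earlier work is that of First, Hackman, and Passy [9]. They assume that $p=2$, that $c=0$, and that $Q$ and its diagonal blocks are nonsingular. Their Theorems 3 and 4 use a quartic polynomial to describe a set $\mathcal D$ such that $f$ is pseudo-$P$-convex on an open product set exactly when that set lies in $\mathcal D$.

This inclusion involves infinitely many points, and $\mathcal D$ need not be convex. For the orthant, [9] supplies sufficient conditions and treats the case of a scalar second block. The sufficient conditions call for copositivity tests, which are co-NP-complete in general [15]. We know of no later necessary and sufficient finite matrix criterion, even for $p=2$.

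The purpose of this paper is to remove the restrictions of [9] and to make the criterion finite. We prove the following.

1. For arbitrary $p$, $Q$, and $c$, membership in $\mathcal D$ is decided by the inertia of a form in at most $p$ variables (Theorem 3).
2. Inclusion of the interior of a solid polyhedral product set without lines in $\mathcal D$ is decided by its faces of dimension at most $p$, moved toward a fixed interior point. In particular, a quadratic form is pseudo-$P$-convex on the positive orthant if and only if $\mathbf 1+z\in\mathcal D$ for all $z\ge0$ with at most $p$ nonzero coordinates (Theorem 4). Here $\mathbf 1$ is the vector of ones, and the number $p$ cannot be lowered.
3. For a form satisfying a regularity condition, which holds whenever $Q$ has no vanishing minor, it suffices to examine the $(p-1)$-skeleton of the standard simplex and one system of linear inequalities (Theorem 5). For $p=2$ the test on the skeleton involves only univariate polynomials of degree at most four.
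4. Pseudo-$P$-convexity on the positive orthant is decidable in polynomial time for each fixed $p$. It is co-NP-hard when $p$ varies, and the order of our exponent is optimal under the exponential time hypothesis (Theorems 6 and 7).

Section 2 recalls the pseudoconvex case and proves a second-order characterization of (1.1). Section 3 contains the matrix criterion, and Section 4 the finite criteria. Section 5 determines their cost on the orthant, and Section 6 gives examples.

## 2. MATHEMATICAL PRELIMINARIES

The case $p=1$ is classical. Martos [14] and Cottle and Ferland [7] found finite matrix criteria on the orthant, and Ferland [8] and Schaible [17] determined the maximal domains. A nonconvex quadratic that is pseudoconvex on an open set has exactly one negative eigenvalue, and its maximal domain consists of two convex cones.

A set is *solid* if it has interior points, and a vector is *semipositive* if it is nonnegative and nonzero. For a symmetric matrix $K$ and a subspace $X$, let $\nu(K|X)$ and $\delta(K|X)$ count the negative and zero eigenvalues of the form $x^TKx$ on $X$. We omit $X$ when it is the whole space.

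**THEOREM 1** (Chabrillac and Crouzeix [3]). *Let $G$ be an $N\times r$ matrix of rank $r$. Then $Q$ is positive semidefinite on $\ker G^T$ if and only if*

$$
\begin{bmatrix}Q&G\\G^T&0\end{bmatrix}
$$

*has exactly $r$ negative eigenvalues.*

From now on $f$ is given by (1.2), and $g(u)=Qu+c$ is its gradient, with blocks $g_i(u)$.

For $p=2$ the next theorem follows from [9, Theorem 2], whose proof treats the possible signs of two partial derivatives case by case. For general $p$ we combine the second-order optimality test for quadratic programs [5, 13] with a mountain pass argument in the manner of [1]. Both steps are proved here.

**THEOREM 2.** *The quadratic $f$ is pseudo-$P$-convex on a product set $\mathcal C$ if and only if, for all $u,v\in\mathcal C$,*

$$
(v_i-u_i)^Tg_i(u)=0\quad(i=1,\dots,p)\qquad\text{implies}\qquad (v-u)^TQ(v-u)\ge0. \tag{2.1}
$$

*Proof.* Under the hypothesis of (2.1) we have $f(v)-f(u)=\frac12(v-u)^TQ(v-u)$. This proves necessity.

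Conversely, assume (2.1), and let $u,v$ satisfy the hypothesis of (1.1). On $B=[0,1]^p$ define

$$
h(t)=f(w(t)),\qquad w_i(t)=u_i+t_i(v_i-u_i).
$$

Then $w(B)\subseteq\mathcal C$, and $h$ is a quadratic. Let $H$ be its Hessian. Call $t\in B$ *stationary* if $\nabla h(t)^T(t'-t)\ge0$ for all $t'\in B$. The point $0$ is stationary, and it suffices to show that it minimizes $h$ on $B$.

We first show that every stationary point $t$ is a local minimizer on $B$. Let $t+s\in B$. Then $s_i\,\partial_ih(t)\ge0$ for each $i$. Write $s=s'+s''$, where $s'$ retains the coordinates for which $\partial_ih(t)=0$ and $s''$ retains the others. Since $t+s'\in B$, we may apply (2.1) to $w(t)$ and $w(t+s')$, obtaining $s'^THs'\ge0$. If $\alpha>0$ is a lower bound for the nonzero numbers $|\partial_ih(t)|$, it follows that

$$
h(t+s)-h(t)\ge\alpha\|s''\|+\tfrac12s''^TH(s+s')\ge\bigl(\alpha-\|H\|\,\|s\|\bigr)\|s''\|.
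$$

The right side is nonnegative for small $s$.

Next fix $\beta>\|H\|$, and let $\Phi(t)$ be the Euclidean projection of $t-\nabla h(t)/\beta$ onto $B$. The map $\Phi$ is continuous, and its fixed points are the stationary points. The projection inequality gives $\nabla h(t)^T(\Phi(t)-t)\le-\beta\|\Phi(t)-t\|^2$, whence

$$
h(\Phi(t))\le h(t)-\tfrac{\beta}{2}\|\Phi(t)-t\|^2. \tag{2.2}
$$

Let $b$ minimize $h$ on $B$, and suppose that $h(b)<h(0)$. Let $\gamma$ be the infimum of $\max_Eh$ over the compact connected sets $E\subseteq B$ containing $0$ and $b$. The components of $0$ in the sets $\{t\in B:h(t)\le\gamma+1/m\}$, $m\ge1$, form a decreasing sequence of compact connected sets containing $b$. Their intersection $E$ is compact and connected, and it attains $\gamma$.

Let $E_0$ consist of the stationary points of $E$ with value $\gamma$. This set is closed. It is also open in $E$. Indeed, $h\ge\gamma$ on a relatively open neighborhood in $B$ of any point of $E_0$, so every point of $E$ in that neighborhood is a local minimizer with value $\gamma$. Since $h(b)<h(0)\le\gamma$, we have $b\notin E_0$, and therefore $E_0$ is empty.

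By (2.2), $h<\gamma$ on $\Phi(E)$. But $\Phi(E)$ is compact and connected and contains $0$ and $b$. This contradicts the definition of $\gamma$. ∎

We also need an inertia formula that allows singular matrices. Formulas of this kind are due to Han and Fujiwara [11] and Maddocks [12]; we include a short proof. The Moore–Penrose inverse of $Q$ is denoted by $Q^+$.

**LEMMA 1.** *Let $G$ have full column rank, and put*

$$
T=\ker G^T,\qquad M=G^TQ^+G,\qquad \Lambda=\{\lambda:G\lambda\in\operatorname{range}Q\}.
$$

*Then $\nu(Q|T)=\nu(Q)-\nu(M|\Lambda)-\delta(M|\Lambda)$.*

*Proof.* The form $Q$ is nondegenerate on $R=\operatorname{range}Q$. For $\lambda\in\Lambda$ we have $QQ^+G\lambda=G\lambda$. Thus $\lambda\mapsto Q^+G\lambda$ is an isomorphism of $\Lambda$ onto a subspace $Y\subseteq R$, and it carries the form $M$ to the form $Q$. The $Q$-orthogonal complement of $Y$ in $R$ is

$$
Y'=R\cap(\operatorname{range}G\cap R)^\perp=R\cap(T+\ker Q).
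$$

This is the orthogonal projection of $T$ onto $R$, so $\nu(Q|T)=\nu(Q|Y')$.

The subspace $Y_0=Y\cap Y'$ is the radical of both $Y$ and $Y'$. Write $Y=Y_0\oplus Y_1$ and $Y'=Y_0\oplus Y_2$. Then $Y_1\oplus Y_2$ is a nondegenerate $Q$-orthogonal sum. Its $Q$-orthogonal complement in $R$ has dimension $2\dim Y_0$ and contains the totally isotropic subspace $Y_0$, so it has exactly $\dim Y_0$ negative squares. Hence

$$
\nu(Q)=\nu(Q|Y)+\nu(Q|Y')+\dim Y_0.
$$

Finally, $\nu(Q|Y)=\nu(M|\Lambda)$ and $\dim Y_0=\delta(M|\Lambda)$. ∎

## 3. MATRIX CRITERIA FOR ANY NUMBER OF BLOCKS

Let $\hat g_i(u)\in\mathbf R^N$ have $i$th block $g_i(u)$ and all other blocks zero. Let $G(u)$ be the matrix whose columns are the nonzero vectors among $\hat g_1(u),\dots,\hat g_p(u)$. Define

$$
M(u)=G(u)^TQ^+G(u),\qquad \Lambda(u)=\{\lambda:G(u)\lambda\in\operatorname{range}Q\}.
$$

Let $\iota(u)$ be the number of nonpositive eigenvalues of the form $M(u)$ on $\Lambda(u)$, with $\iota(u)=0$ when $g(u)=0$. Put

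$$
\mathcal D=\{u:\iota(u)=\nu(Q)\}.
$$

A point $u$ in the closure of a solid product set $\mathcal C$ is *regular* for $\mathcal C$ if there is a point $u^0\in\operatorname{int}\mathcal C$ such that $g_i(u^0)=0$ for every $i$ with $g_i(u)=0$. Interior points are regular. So are boundary points at which no partial gradient vanishes.

**THEOREM 3.** *Let $p$, $Q$, and $c$ be arbitrary, and let $\mathcal C$ be a product set.*

(i) *If $\mathcal C\subseteq\mathcal D$, then $f$ is pseudo-$P$-convex on $\mathcal C$.*

(ii) *If $\mathcal C$ is solid and $f$ is pseudo-$P$-convex on $\mathcal C$, then $\mathcal D$ contains every point that is regular for $\mathcal C$.*

*In particular, $f$ is pseudo-$P$-convex on an open product set $\mathcal C$ if and only if $\mathcal C\subseteq\mathcal D$.*

*Proof.* The columns of $G(u)$ are nonzero and mutually orthogonal, and

$$
T(u):=\ker G(u)^T=\{d:d_i^Tg_i(u)=0,\ i=1,\dots,p\}.
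$$

Lemma 1 gives

$$
\nu(Q|T(u))=\nu(Q)-\iota(u). \tag{3.1}
$$

Consequently,

$$
u\in\mathcal D\iff Q\text{ is positive semidefinite on }T(u). \tag{3.2}
$$

Part (i) now follows from Theorem 2. For an interior point $u$, part (ii) follows by putting $v=u+\varepsilon d$ in (2.1), with $d\in T(u)$ and $\varepsilon>0$ small.

Let $u$ be regular, and let $d\in T(u)$. For $0<\varepsilon<1$ the point $u^\varepsilon=(1-\varepsilon)u+\varepsilon u^0$ is interior. Let $d_i^\varepsilon$ be the orthogonal projection of $d_i$ onto $g_i(u^\varepsilon)^\perp$. If $g_i(u)=0$, then $g_i(u^\varepsilon)=0$ and $d_i^\varepsilon=d_i$. Otherwise $d_i^\varepsilon\to d_i$ as $\varepsilon\to0$, by continuity. Since $d^\varepsilon\in T(u^\varepsilon)$, we have $(d^\varepsilon)^TQd^\varepsilon\ge0$, and hence $d^TQd\ge0$. ∎

We say that $Q$ *splits* if $\ker Q$, or equivalently $\operatorname{range}Q$, is a product of subspaces of the factors $\mathbf R^{n_i}$. Every nonsingular matrix splits.

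**COROLLARY 1.** *If $\nu(Q)>p$, then $\mathcal D$ is empty. If $Q$ splits and $c\in\operatorname{range}Q$, the following hold.*

(i) *When $\nu(Q)=1$, a point $u$ lies in $\mathcal D$ if and only if $g(u)\ne0$ and $\det M(u)\le0$.*

(ii) *When $\nu(Q)=p$, a point $u$ lies in $\mathcal D$ if and only if no $g_i(u)$ vanishes and $M(u)$ is negative semidefinite.*

*Proof.* The first assertion holds because $\iota(u)\le p$. Under the additional hypotheses every $\hat g_i(u)$ lies in $\operatorname{range}Q$, so $\Lambda(u)$ is the whole space. This gives (ii). In case (i), (3.1) shows that $M(u)$ has at most one nonpositive eigenvalue. It therefore has one exactly when its determinant is nonpositive. ∎

**REMARK 1.** Under the hypotheses of [9], let $Q/Q_1$ be the Schur complement of the first diagonal block, and suppose that neither partial gradient vanishes at $u$. Replacing the columns $\hat g_1,\hat g_2$ by $g,\hat g_2$ gives

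$$
\det M(u)=(u^TQu)\,g_2^T(Q/Q_1)^{-1}g_2-(u_2^Tg_2)^2.
$$

This is the quartic of [9].

When $\nu(Q)=2$, Corollary 1 requires $\det M(u)\ge0$ and $\operatorname{tr}M(u)\le0$. Theorem 4 of [9] has $u^TQu\le0$ in place of the trace condition. The two criteria agree unless $u^TQu=0$, and there the trace condition is needed. For example, take

$$
f=x_1x_2+x_2y_1+\tfrac12(y_1^2-y_2^2),\qquad x=(0,1),\quad y=(0,0).
$$

Both partial gradients equal $(1,0)$, and the hypotheses and conditions of [9, Theorem 4] hold. Nevertheless, the direction of $y_2$ lies in $T(u)$ and has negative curvature.

For forms in two blocks, the matrices that do not split lead back to the classical theory.

**COROLLARY 2.** *Let $p=2$ and $c=0$, and suppose that $Q$ does not split. Then $f$ is pseudo-$P$-convex on an open product set $\mathcal C$ if and only if it is pseudoconvex there.*

*Proof.* Pseudoconvexity always implies (1.1). For the converse we may assume that $\nu(Q)\ge1$ and $\mathcal C\subseteq\mathcal D$.

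The set $X=\{u:\hat g_1(u)\in\operatorname{range}Q\}$ is a proper subspace. For $u\notin X$, neither $\hat g_1(u)$ nor $\hat g_2(u)$ lies in $\operatorname{range}Q$, while their sum does. Thus $\Lambda(u)$ is spanned by $(1,1)$, where the form $M(u)$ has the value $u^TQu$. It follows that $\nu(Q)=1$ and that $u^TQu\le0$ on $\mathcal C\setminus X$, hence on $\mathcal C$. Also $Qu\neq0$ on $\mathcal C$, since $\iota(u)=1$ there. Now apply Theorem 3 with a single block. ∎

## 4. DOMAINS OF PSEUDO-$P$-CONVEXITY AND FINITE CRITERIA

Following [9], we call $\mathcal D$ the *maximal domain*. For one negative eigenvalue and positive definite diagonal blocks, three pairs of convex cones inside $\mathcal D$ were found in [9]. They belong to a family that exhausts $\mathcal D$.

**COROLLARY 3.** *Let $\nu(Q)=1$, and define*

$$
\mathcal K=\{w\in\operatorname{range}Q:w\ne0,\ w^TQ^+w\le0\},\qquad
\mathcal D_\lambda=\Bigl\{u:\sum_i\lambda_i\hat g_i(u)\in\mathcal K\Bigr\}.
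$$

*Each $\mathcal D_\lambda$ is a union of two disjoint convex sets, and $\mathcal D=\bigcup_{\lambda\in\mathbf R^p}\mathcal D_\lambda$.*

*Proof.* The set $\mathcal K$ consists of two opposite Lorentz cones with their vertex removed, and $\mathcal D_\lambda$ is its inverse image under an affine map. Moreover, $\iota(u)=1$ exactly when the form $M(u)$ is nonpositive at some nonzero vector of $\Lambda(u)$. ∎

The pairs in [9] correspond to $\lambda=(1,1)$, $(1,0)$, and $(0,1)$. Example 3 shows that infinitely many pairs may be needed to cover the orthant.

To obtain finite criteria we turn to the complement of $\mathcal D$. Put

$$
\mathcal N=\{d:d^TQd<0\},\qquad \Psi_d(u)=\bigl(d_1^Tg_1(u),\dots,d_p^Tg_p(u)\bigr).
$$

For fixed $d$, the map $\Psi_d:\mathbf R^N\to\mathbf R^p$ is affine. By (3.2),

$$
u\notin\mathcal D\iff\Psi_d(u)=0\text{ for some }d\in\mathcal N. \tag{4.1}
$$

The complement of $\mathcal D$ is thus a union of affine subspaces of codimension at most $p$. We can therefore use the familiar argument behind basic solutions in linear programming.

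**LEMMA 2.** *Let $\mathcal P$ be a polyhedron containing no line, let $\Psi:\mathbf R^N\to\mathbf R^p$ be affine, and let $b\in\Psi(\mathcal P)$. Then $\Psi(z)=b$ for some $z$ in the relative interior of a face of $\mathcal P$ on which $\Psi$ is injective. That face has dimension at most $p$.*

*Proof.* Let $z$ be a vertex of $\mathcal P\cap\Psi^{-1}(b)$, and let $F$ be the face of $\mathcal P$ containing $z$ in its relative interior. If $\Psi$ were not injective on $F$, then $z$ would be the midpoint of a segment in $F\cap\Psi^{-1}(b)$. ∎

**THEOREM 4.** *Let $\mathcal P$ be a solid polyhedral product set containing no line, and fix $a\in\operatorname{int}\mathcal P$. Then $f$ is pseudo-$P$-convex on $\operatorname{int}\mathcal P$ if and only if*

$$
\varepsilon a+(1-\varepsilon)z\in\mathcal D
$$

*whenever $0<\varepsilon<1$ and $z$ lies in a face of $\mathcal P$ of dimension at most $p$.*

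*In particular, $f$ is pseudo-$P$-convex on the positive orthant if and only if $\varepsilon\mathbf 1+z\in\mathcal D$ for all $\varepsilon>0$ and all $z\ge0$ with at most $p$ nonzero coordinates. If $c=0$, it suffices to take $\varepsilon=1$.*

*Proof.* The test points are interior, so necessity follows from Theorem 3.

Suppose that $f$ is not pseudo-$P$-convex on $\operatorname{int}\mathcal P$. By Theorem 3 and (4.1), $\Psi_d(u)=0$ for some $u\in\operatorname{int}\mathcal P$ and $d\in\mathcal N$. For small $\varepsilon>0$ we can write $u=\varepsilon a+(1-\varepsilon)z^0$ with $z^0\in\mathcal P$. Lemma 2 supplies a point $z$ in a face of dimension at most $p$ with $\Psi_d(z)=\Psi_d(z^0)$. Then $\Psi_d(\varepsilon a+(1-\varepsilon)z)=0$, so this test point lies outside $\mathcal D$.

For the orthant take $a=\mathbf 1$. When $c=0$, the set $\mathcal D$ is invariant under positive scaling. ∎

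For forms, a connectedness argument lowers the dimension of the test once more. Let $\Sigma=\{u\ge0:\mathbf 1^Tu=1\}$, and let $\mathcal S$ consist of the points of $\Sigma$ with at most $p$ nonzero coordinates.

**THEOREM 5.** *Let $c=0$, let $Q$ not be positive semidefinite, and fix any $d^0\in\mathcal N$. Then $\mathcal D$ contains every semipositive vector if and only if*

(a) *$\mathcal S\subseteq\mathcal D$, and*

(b) *for some $\lambda\in\mathbf R^p$, every entry of $Q(\lambda_1d_1^0,\dots,\lambda_pd_p^0)$ is positive.*

*Suppose in addition that every point of $\mathcal S$ is regular for the orthant. Then $f$ is pseudo-$P$-convex on the positive orthant if and only if* (a) *and* (b) *hold. It is pseudo-$P$-convex on the nonnegative orthant if and only if* (a) *and* (b) *hold and $Q$ is copositive.*

*The regularity assumption holds if no partial gradient vanishes on $\mathcal S$, and also if every square submatrix of $Q$ is nonsingular.*

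*Proof.* We have $\lambda^T\Psi_d(u)=u^TQ(\lambda_1d_1,\dots,\lambda_pd_p)$. By Gordan's theorem of the alternative, (b) therefore says that $d^0$ does not belong to

$$
\mathcal N'=\{d\in\mathcal N:0\in\Psi_d(\Sigma)\}.
$$

By (4.1), $\Sigma\subseteq\mathcal D$ if and only if $\mathcal N'$ is empty. This proves the necessity of (a) and (b) in the first assertion.

Assume (a), and let $d\in\mathcal N'$. By Lemma 2, $\Psi_d$ vanishes at a relative interior point of a face $F$ of $\Sigma$ on which it is injective. This point is not in $\mathcal S$, so $\dim F=p$. Hence

$$
0\text{ is an interior point of the }p\text{-simplex }\Psi_d(F)\subseteq\mathbf R^p. \tag{4.2}
$$

Property (4.2) persists under small changes of $d$, so $\mathcal N'$ is open. It is closed in $\mathcal N$ because $\Sigma$ is compact, and it is invariant under $d\mapsto-d$.

Let $V$ be the sum of the eigenspaces of $Q$ for negative eigenvalues. Every $d\in\mathcal N$ is joined by a segment in $\mathcal N$ to its orthogonal projection onto $V$. The set $V\setminus\{0\}$ is connected or consists of two opposite rays. It follows that $\mathcal N'$ is either empty or all of $\mathcal N$. Condition (b) excludes the latter, and the first assertion is proved.

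Now assume regularity. If (a) and (b) hold, then $f$ is pseudo-$P$-convex on the positive orthant by Theorem 3(i). Conversely, pseudo-$P$-convexity gives (a) by Theorem 3(ii). If (b) failed, (4.2) would put $0$ in the interior of $\Psi_{d^0}(\Sigma)$. A linear map carries the relative interior of a convex set onto the relative interior of its image. Thus $\Psi_{d^0}$ would vanish at a positive vector, contrary to (4.1).

For the nonnegative orthant, it remains only to impose (2.1) at $u=0$. There it reads $v^TQv\ge0$ for all $v\ge0$, which is copositivity.

Finally, suppose that every square submatrix of $Q$ is nonsingular. Let $u\in\mathcal S$ have support $I$, and let $J$ index the rows in the blocks for which $g_i(u)=0$. We may assume that $J$ is nonempty. Since $Q_{JI}u_I=0$, we have $|I|>|J|$, and $Q_{JI}$ has full row rank. Choose $r$ supported in $I$ with $(Q(\mathbf 1+r))_J=0$. For small $\varepsilon>0$, the vector $u^0=u+\varepsilon(\mathbf 1+r)$ is positive and satisfies $(Qu^0)_J=0$. ∎

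For $p=2$, the set $\mathcal S$ is the union of the edges of $\Sigma$. Let $e^j$ be the $j$th unit vector, and define the $2\times2$ matrices

$$
M_{jk}(t)=\bigl[\hat g_r(u)^TQ^+\hat g_s(u)\bigr]_{r,s=1,2},\qquad u=te^j+(1-t)e^k.
$$

Their entries are polynomials of degree at most two in $t$.

**COROLLARY 4.** *Let $p=2$ and $c=0$. Suppose that $Q$ splits and is not positive semidefinite, and that every point of $\mathcal S$ is regular for the orthant. Then $f$ is pseudo-$P$-convex on the positive orthant if and only if condition* (b) *of Theorem 5 and one of the following conditions hold.*

(i) *$\nu(Q)=1$; $\det M_{jk}(t)\le0$ for all $j<k$ and $0\le t\le1$; and $u^TQu\le0$, $Qu\ne0$ at every point of $\mathcal S$ where a partial gradient vanishes.*

(ii) *$\nu(Q)=2$; $\det M_{jk}(t)\ge0$ and $\operatorname{tr}M_{jk}(t)\le0$ for all $j<k$ and $0\le t\le1$; and no partial gradient vanishes on $\mathcal S$.*

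*Proof.* Combine Theorem 5 with Corollary 1. When exactly one partial gradient vanishes, $M(u)$ is the scalar $u^TQu$. ∎

For the nonnegative orthant one must also test copositivity. In case (i) this takes polynomial time for rational $Q$, since $Q$ has one negative eigenvalue; see [4, Lemma 2] and the references there. In case (ii) the test always fails. Indeed, Theorem 5 and Corollary 1 give $u^TQu=\mathbf 1^TM(u)\mathbf 1\le0$ for all $u>0$, and $Q\ne0$.

## 5. RECOGNITION OF PSEUDO-$P$-CONVEX QUADRATICS ON THE POSITIVE ORTHANT

The input now consists of the block sizes and rational $Q$ and $c$. Let $L$ be its binary length. No regularity or nonsingularity is assumed in the following theorem.

We use a standard result of real algebraic geometry [2, Chapter 13]. Given $s$ polynomials of degree at most $D\ge2$ in $k$ variables, with integer coefficients of at most $b$ bits, one can list all the sign vectors they realize on $\mathbf R^k$ in $(sD)^{O(k)}b^{O(1)}$ bit operations.

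**THEOREM 6.** *Pseudo-$P$-convexity of $f$ on the positive orthant can be decided in time $N^{O(p)}L^{O(1)}$.*

*Proof.* By Theorem 4 it suffices to examine, for each of the at most $N^p$ sets $I$ of $p$ coordinates, the points

$$
u=\varepsilon\mathbf 1+\sum_{j\in I}z_je^j,\qquad\varepsilon>0,\quad z_j\ge0.
$$

Let $B(u)$ be the bordered matrix of Theorem 1 formed with all $p$ columns $\hat g_i(u)$. Zero columns contribute only zero eigenvalues. By (3.2), $u\in\mathcal D$ if and only if $\nu(B(u))$ equals the number of indices with $\|g_i(u)\|^2>0$.

Only $p$ rows and $p$ columns of $B(u)$ depend on $u$, and they do so affinely. The coefficients of its characteristic polynomial therefore have degree at most $2p$ in the $p+1$ variables $\varepsilon,z_j$. They can be computed by interpolation on a grid of $(2p+1)^{p+1}$ integer points. Since $B(u)$ has only real eigenvalues, the signs of these coefficients determine $\nu(B(u))$ by Descartes' rule.

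List the sign vectors realized by these coefficients together with $\varepsilon$, the $z_j$, and the $\|g_i(u)\|^2$. Inspection of the list decides whether every test point lies in $\mathcal D$. Since $p\le N$, the stated bound follows. ∎

To prove a lower bound, we show that additional scalar blocks can impose linear inequalities on the points outside $\mathcal D$.

**LEMMA 3.** *Let $f_0(u)=\frac12u^TQ_0u$ have maximal domain $\mathcal D_0$. Let $b_0,\dots,b_r$ be vectors such that each $Q_0+2b_jb_j^T$ is positive semidefinite. Put*

$$
f(u,y)=f_0(u)+\sum_{j=0}^r(y_j-b_j^Tu)^2,
$$

*where every $y_j$ is a new scalar block. Then $(u,y)\notin\mathcal D$ if and only if $u\notin\mathcal D_0$ and $y_j=b_j^Tu$ for all $j$.*

*Proof.* The Hessian form of $f$ in the direction $(d,\zeta)$ is

$$
d^TQ_0d+2\sum_j(\zeta_j-b_j^Td)^2. \tag{5.1}
$$

If $y_j\ne b_j^Tu$ for some $j$, then $\partial f/\partial y_j\ne0$, so $\zeta_j=0$ on $T(u,y)$. On that subspace (5.1) is at least $d^T(Q_0+2b_jb_j^T)d\ge0$.

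If $y_j=b_j^Tu$ for all $j$, then $\nabla_yf=0$ and $\nabla_uf=\nabla f_0$. Hence $T(u,y)=T_0(u)\times\mathbf R^{r+1}$, where $T_0$ refers to $f_0$. Minimizing (5.1) over $\zeta$ leaves $d^TQ_0d$. Now apply (3.2). ∎

The *exponential time hypothesis* states that, for some $s>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{sn})$.

**THEOREM 7.** *Consider the problem of deciding pseudo-$P$-convexity on the positive orthant, restricted to forms whose matrix is nonsingular, has exactly one negative eigenvalue, and has positive definite diagonal blocks.*

(i) *If $p$ is part of the input, the problem is co-NP-hard.*

(ii) *Under the exponential time hypothesis there is a $\theta>0$ such that, for every sufficiently large fixed $p$, the problem cannot be solved in time $O(L^{\theta p})$.*

*Proof.* We reduce from the following selection problem. Given integer vectors $a_1,\dots,a_k\in\mathbf R^n$, with $k,n\ge2$, are there indices $j(1),\dots,j(k)$ such that

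$$
\sum_{i=1}^ka_{i,j(i)}=0\,? \tag{5.2}
$$

We construct a form with $3k+2$ blocks that fails to be pseudo-$P$-convex exactly when (5.2) is solvable.

*The construction.* Put

$$
A=\max\{1,\max_{i,j}|a_{ij}|\},\qquad\eta=\frac1{6kA},\qquad\kappa=k(n-1)-\eta>1.
$$

Let $u=(x_1,\dots,x_k,z)$, with blocks $x_i\in\mathbf R^n$ and $z\in\mathbf R$. Define the vector $\sigma$, the linear form $\tau$, and the matrix $Q_0$ by

$$
\tau=\sigma^Tu=z-\sum_i\mathbf 1^Tx_i,\qquad Q_0=\kappa I-\sigma\sigma^T.
$$

The partial gradients of $f_0=\frac12u^TQ_0u$ are

$$
g_i=\kappa x_i+\tau\mathbf 1\quad(i\le k),\qquad g_{k+1}=(\kappa-1)z+\sum_i\mathbf 1^Tx_i.
$$

Write $t_i=\mathbf 1^Tg_i$ for $i\le k$. Let $\ell_1^Tu,\dots,\ell_{2k}^Tu$ be the linear forms

$$
\eta t_1\pm(t_i-t_1)\quad(2\le i\le k),\qquad\tfrac12t_1\pm\sum_{i=1}^ka_i^Tg_i. \tag{5.3}
$$

Set $\mu=1/(2\max_j\|\ell_j\|_1)$, $b_0=\sigma$, and $b_j=\mu\ell_j-\sigma$ for $1\le j\le2k$. Then $Q_0+2b_0b_0^T=\kappa I+\sigma\sigma^T$ is positive definite. For $j\ge1$,

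$$
(\sigma^Td)^2\le2(b_j^Td)^2+2\mu^2(\ell_j^Td)^2\le2(b_j^Td)^2+\kappa\|d\|^2.
$$

Thus Lemma 3 applies. Let $f$ be the resulting form and $Q$ its matrix.

The eigenvalues of $Q_0$ are $\kappa>0$ and the simple eigenvalue $\kappa-kn-1<0$. By (5.1), $Q$ is congruent to $Q_0\oplus2I$, so it is nonsingular and $\nu(Q)=1$. Its principal submatrix for $u$ dominates $\kappa I+\sigma\sigma^T$, and its diagonal entries for the $y_j$ equal $2$. All its diagonal blocks are therefore positive definite.

*The condition for failure.* Suppose that $u>0$ and $\tau>0$. Then all the partial gradients of $f_0$ are positive, so $T_0(u)=g_1^\perp\times\cdots\times g_k^\perp\times\{0\}$. The matrix $Q_0$ fails to be positive semidefinite on this subspace exactly when the projection of $\sigma$ onto it has squared length greater than $\kappa$. That squared length is $\sum_{i\le k}(n-t_i^2/\|g_i\|^2)$. Hence $u\notin\mathcal D_0$ if and only if

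$$
\sum_{i=1}^k\left(\frac{t_i^2}{\|g_i\|^2}-1\right)<\eta. \tag{5.4}
$$

By Theorem 3 and Lemma 3, $f$ fails to be pseudo-$P$-convex on the positive orthant if and only if some $u>0$ satisfies (5.4) and

$$
0<\tau<\mu\,\ell_j^Tu\qquad(1\le j\le2k). \tag{5.5}
$$

*Correctness.* Suppose that (5.2) holds. Take $x_i=e^{j(i)}+\varepsilon\mathbf 1$, and choose $z$ so that $\tau=\varepsilon$. As $\varepsilon\downarrow0$, we have $g_i\to\kappa e^{j(i)}$. The left side of (5.4) tends to $0$, and the forms (5.3) tend to $\eta\kappa$ or $\kappa/2$. Thus (5.4) and (5.5) hold for small $\varepsilon$.

Conversely, let $u>0$ satisfy (5.4) and (5.5). Each $q_i=g_i/t_i$ is a probability vector, so every summand of (5.4) is nonnegative. Consequently,

$$
\max_jq_{ij}\ge\|q_i\|^2>\frac1{1+\eta}>1-\eta.
$$

Choose $j(i)$ to attain this maximum. Then $|a_{i,j(i)}-a_i^Tq_i|\le2A\eta$. Since the forms (5.3) are positive,

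$$
\left|a_i^Tq_i-\frac{a_i^Tg_i}{t_1}\right|=|a_i^Tq_i|\left|1-\frac{t_i}{t_1}\right|\le A\eta,
\qquad
\left|\sum_i\frac{a_i^Tg_i}{t_1}\right|<\frac12.
$$

It follows that $|\sum_ia_{i,j(i)}|<\frac12+3kA\eta=1$. The sum is an integer, so (5.2) holds.

*The two bounds.* We use the familiar passage from Subset Sum to $k$-SUM; compare [16]. Divide the $m$ items of a Subset Sum instance into $k$ groups of $\lceil m/k\rceil$ items, padding with zeros. Let $a_i$ list the $n=2^{\lceil m/k\rceil}$ subset sums of the $i$th group, and subtract the target from each entry of $a_1$. The instance is solvable if and only if (5.2) is. For $k=m$ we have $n=2$, and the reduction is polynomial. This proves (i).

For (ii), combine the sparsification lemma [18] with the standard reduction from 3-SAT to Subset Sum [6, Section 34.5]. Under the exponential time hypothesis, they give a $\gamma>0$ such that Subset Sum with $m$ items of $O(m)$ bits cannot be solved in time $O(2^{\gamma m})$.

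Fix $p\ge16$ and put $k=\lfloor(p-2)/3\rfloor$, so that $p\le4k$. Add at most two uncoupled scalar blocks, each contributing a positive square, to obtain exactly $p$ blocks. By (3.2) this does not change the answer. The resulting input has length $L\le2^{2m/k}m^{O(1)}$ and is constructed in time $2^{O(m/k)}m^{O(1)}$, with an absolute constant in $O(m/k)$. An algorithm with running time $O(L^{\theta p})$ would process it in time $2^{8\theta m}m^{O(1)}$. For $\theta<\gamma/8$ and all sufficiently large fixed $p$, this is a contradiction. ∎

## 6. EXAMPLES

**EXAMPLE 1.** The bound $\nu(Q)\le p$ is attained. Let every block have size two, and let $f=-\sum_{i=1}^pu_{i1}u_{i2}$. Then $\nu(Q)=p$, and on the positive orthant $M(u)$ is diagonal with entries $-2u_{i1}u_{i2}<0$. By Corollary 1, $f$ is pseudo-$P$-convex there.

**EXAMPLE 2.** The number $p$ in Theorem 4 cannot be lowered. With one block $x\in\mathbf R^2$ and scalar blocks $y_2,\dots,y_p$, let

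$$
f=\tfrac12(x_1^2-4x_1x_2+x_2^2)+\sum_{j=2}^p(y_j-x_1-x_2)^2.
$$

Here $Q_0+2\cdot\mathbf 1\mathbf 1^T=3I$. By Lemma 3 and Corollary 1, a positive point lies outside $\mathcal D$ exactly when

$$
x_1^2-4x_1x_2+x_2^2>0\qquad\text{and}\qquad y_j=x_1+x_2\ \text{ for all }j.
$$

Such points exist; take $x=(4,1)$. At each of them $x_1\ne x_2$, so $p$ coordinates exceed the smallest coordinate. None of them has the form $\varepsilon\mathbf 1+z$ with $z\geq0$ having fewer than $p$ nonzero coordinates.

**EXAMPLE 3.** On $\mathbf R^2\times\mathbf R^2$ let $Q=\kappa I-\mathbf 1\mathbf 1^T$ and $c=0$. Then $f$ is pseudo-$P$-convex on the positive orthant if and only if

$$
\kappa\in[0,1]\cup\{2\}\cup[4,\infty).
$$

For $\kappa<0$ we have $\nu(Q)=4$, and for $\kappa\ge4$ the form is convex. For $0\le\kappa\le1$ we have $\nu(Q)=1$ and $Qu<0$ on the positive orthant, which therefore lies in $\mathcal D_{(1,1)}$.

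The two remaining open intervals are excluded by the following choices of $u$ and $d\in T(u)$. Neither partial gradient vanishes at these points, so Theorem 3(ii) applies.

| Range | $u$ | $d$ | $d^TQd$ |
|---|---|---|---|
| $1<\kappa<2$ | $(1,0,0,0)$ | $(1,\kappa-1,0,0)$ | $\kappa(\kappa-1)(\kappa-2)<0$ |
| $2<\kappa<4$ | $(1,0,1,0)$ | $(2,\kappa-2,2,\kappa-2)$ | $2\kappa(\kappa-2)(\kappa-4)<0$ |

At $\kappa=2$ both diagonal blocks are singular, so the criteria of [9] do not apply. Here $Q^{-1}=Q/4$, and for $u=(x,y)$ with $x,y$ semipositive,

$$
M(u)=\begin{bmatrix}(x_1-x_2)^2&-(x_1+x_2)(y_1+y_2)\\-(x_1+x_2)(y_1+y_2)&(y_1-y_2)^2\end{bmatrix}.
$$

Its determinant is nonpositive, so $f$ is pseudo-$P$-convex on the positive orthant.

At $u=(t,0,1-t,0)$ with $0<t<1$, we have $\lambda^TM(u)\lambda=(t\lambda_1-(1-t)\lambda_2)^2$. Given finitely many nonzero vectors $\lambda$, we can choose $t$ so that all these values are positive, and they remain positive at nearby positive points. Thus the positive orthant lies in $\mathcal D$ but is not covered by finitely many of the sets $\mathcal D_\lambda$.
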